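# The Sketching Complexity of the Gaussian Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian transform (GT) compares two data points in $\mathbb R^m$ through the $\ell^2$-Wasserstein distance between Gaussians fitted to their neighborhoods. We ask how far these Gaussians can be compressed, each on its own and by an arbitrary data-independent random map, if distance at most $\rho$ must still be told from distance at least $D\rho$. The answer is a staircase. A polynomial approximation problem defines numbers $D_1=\sqrt2>D_2=1.1469\ldots>D_3>\cdots\to1$. For $D_t<D<D_{t-1}$ and any sufficiently small fixed $\rho$, the optimal number of bits is $m^{2-2/t}$, up to a factor $O(\log^2m)$. The upper bound holds for all covariance matrices of bounded trace. The lower bound holds on actual datasets of at most $2m$ points, for every positive covariance weight, and even if only one of the two Gaussians is compressed.

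## 1 Introduction

Optimal transport allows one to compare data points by the shape of their surroundings. The Gaussian transform of Jin, Mémoli and Wan [JMW20] (see also [JMSW]) does this with one Gaussian per point. Its expensive part is the Bures distance between two $m\times m$ covariance matrices. Theorem 4.1 of [JMW20] reduces this to one eigenvalue problem per pair, which still uses both matrices in full. Euclidean distances allow much greater savings: after separate preprocessing of each point, an approximate comparison needs only a constant number of bits.

In this paper we determine how far such preprocessing can go for GT. For small distance thresholds, we find the optimal size of a summary, or *sketch*, up to logarithmic factors, at every distortion $D>1$ outside one decreasing sequence (Theorem 3.2). The size is constant above $\sqrt2$. It jumps to order $m$ just below $\sqrt2$, to order $m^{4/3}$ just below $1.1469\ldots$, and then through $m^{3/2},m^{8/5},\dots$ towards $m^2$.

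The first step is essentially known. The map $A\mapsto A^{1/2}$ embeds the Bures metric in Hilbert space with distortion $\sqrt2$ [AY81], and no embedding does better [BDM+25, Proposition 17]. This does not limit general sketches (Section 5). To our knowledge, no subquadratic sketch with distortion below $\sqrt2$, and no superlinear lower bound in bits, has been published for this distance.

The closest earlier work concerns Schatten norms. For even $p$, the Schatten $p$-norm has linear sketches of dimension $O(m^{2-4/p})$ [LNW14], and we adapt the cycle estimator of that paper. The lower bounds in [LW16a, Yan26] concern *linear* sketches. In bits, lower bounds of order $\sqrt m/\log m$ and $m^{1-\eta}$ for the nuclear norm appear in [AKR15, LW16b], and an interactive bound of order $\sqrt m$ for traces of products of unitaries appears in [AGL23]. The duality between moment matching and polynomial approximation is standard in statistics [CL11], and was recently applied to quantum spectra and fidelity [FOW26, Wan26].

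Two ingredients make our bounds meet. First, any two covariance matrices have a positive "distribution of principal angles" whose moments can be sketched (Theorem 3.3). This specializes a construction from matrix analysis and quantum information [Fre23, Hei25, BHT25, LHC25]. Second, a message of $o(m^{2-2/t})$ bits cannot detect a change of angles that preserves $t-1$ moments (Theorem B.3).

## 2 Background

**The Gaussian transform.** For positive semi-definite (PSD) matrices $A,B$, the Bures metric is given by
$$d_{\rm cov}^2(A,B)=\operatorname{tr}A+\operatorname{tr}B-2\|A^{1/2}B^{1/2}\|_1,$$
where $\|\cdot\|_1$ is the nuclear norm. By [GS84],
$$d_{\mathrm W,2}^2\big(\mathcal N(x,A),\mathcal N(x',B)\big)=\|x-x'\|^2+d_{\rm cov}^2(A,B).$$
Let $X\subset\mathbb R^m$ be finite, with the Euclidean metric and the uniform measure, and let $\varepsilon,\lambda>0$. Write $\Sigma(x)$ for the covariance of the points of $X$ in the closed $\varepsilon$-ball around $x$. The *GT distance* of $x,x'\in X$ is the $d_{\mathrm W,2}$-distance between $\mathcal N(x,\lambda\Sigma(x))$ and $\mathcal N(x',\lambda\Sigma(x'))$.

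We choose the unit of length so that $\lambda\varepsilon^2=1$, which puts no restriction on $\lambda$. Since $\operatorname{tr}\Sigma(x)\le\varepsilon^2$, all these Gaussians lie in
$$\mathcal G_m:=\{\mathcal N(x,A):x\in\mathbb R^m,\ \operatorname{tr}A\le1\}.$$

**Protocols.** In a protocol, two players with separate inputs and shared randomness communicate and then accept or reject. It is *one-way* if the first player sends a single message and the second decides. Otherwise it is *interactive*, and the last bit sent is the answer. All maps are Borel, and success means correctness with probability at least $2/3$ on each admissible input.

## 3 Sketching the Gaussian transform

**Definition 1 (Sketch).** Let $D>1$ and $\rho>0$. A *$(D,\rho)$-sketch of $b$ bits* is a random map $\mathcal G_m\to\{0,1\}^b$ together with a decoder, drawn jointly and independently of the inputs. Given the images of any two fixed Gaussians, the decoder must, with probability at least $2/3$, accept if their distance is at most $\rho$ and reject if it is at least $D\rho$. The least possible $b$ is denoted $S(m,D,\rho)$.

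**Definition 2 (Thresholds).** Put $D_0=\infty$. For $t\ge1$, let $D_t$ be the least $D\ge1$ for which some even polynomial $p$ of degree at most $2t$ satisfies
$$1-|y|\le p(y)\le D^2(1-|y|)\qquad\text{on }[-1,1].\tag{1}$$

**Proposition 3.1.** *The sequence $(D_t)$ is strictly decreasing, $D_1^2=2$ and $D_2^2=(17+7\sqrt7)/27$. Moreover $D_t=1+(\beta+o(1))/(2t)$, where $\beta=0.2801\ldots$ is Bernstein's constant.*

**Theorem 3.2 (Sketching complexity of GT).** *Let $t\ge1$ and $D_t<D<D_{t-1}$. There are positive constants $c,C,m_0,\rho_0$, depending only on $D$, such that for $m\ge m_0$ and $0<\rho\le\rho_0$,*
$$c\,m^{2-2/t}\ \le\ S(m,D,\rho)\ \le\ C\,m^{2-2/t}\log^2(2m/\rho).$$
*The upper bound holds for all $m$ and all $\rho\le1$. For $t=1$ it holds without the logarithm.*

In particular, as $D=1+\delta$ tends to $1$ outside the thresholds, the exponent is $2-(4/\beta+o(1))\delta$. All proofs are in the supplementary material. The two halves of the theorem come from the next two results.

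**Principal angles for arbitrary covariances.** For $s>0$ put $A_s=A(A+sI)^{-1}$, and for $k\ge1$ put
$$M_k(A,B):=(2k-1)\int_0^\infty\operatorname{tr}\big[A_s^{2k}+B_s^{2k}-2(A_sB_s)^k\big]\,ds.$$

**Theorem 3.3.** *For any PSD matrices $A,B$ of the same size, there is a finite positive measure $\mu$ on $[-1,1]$ such that*
$$d_{\rm cov}^2(A,B)=\int(1-|y|)\,d\mu,\qquad M_k(A,B)=\int(1-y^{2k})\,d\mu\quad(k\ge1).$$

The optimal polynomial in (1) vanishes at $\pm1$, so it has the form $\sum_{k=1}^tp_k(1-y^{2k})$. Integrating (1) against $\mu$ gives
$$d_{\rm cov}^2(A,B)\ \le\ Q:=\sum_{k=1}^tp_kM_k(A,B)\ \le\ D_t^2\,d_{\rm cov}^2(A,B).\tag{2}$$
Our sketch estimates $Q$.

**A lower bound on datasets.** Suppose that two players hold sets $X_1\ni x$ and $X_2\ni x'$ in $\mathbb R^m$, each with at most $m$ points. They must decide whether the GT distance of $x,x'$ in $X_1\cup X_2$ is at most $\rho$ or at least $D\rho$.

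**Theorem 3.4.** *Let $t\ge2$ and $1<D<D_{t-1}$. There are positive $c,m_0,\rho_0$, depending only on $D$, such that for all $\lambda>0$, $m\ge m_0$ and $0<\rho\le\rho_0$, this task needs at least $c\,m^{2-2/t}$ bits one-way and at least $c\,m^{1-1/t}$ bits interactively. The bounds hold on a family of datasets in which $\Sigma(x)$ is a function of $X_1$ alone and $\Sigma(x')$ is a function of $X_2$ alone.*

On this family, a sketch gives a one-way protocol. Hence Theorem 3.4 implies the lower bound of Theorem 3.2 for $t\ge2$. The case $t=1$ is trivial.

## 4 Computational consequences & complexity

**Cost of one comparison.** Table 1 omits logarithmic factors and counts arithmetic operations with schoolbook matrix algorithms, as in [JMW20]. The last column is the cost of our decoder, which we do not claim to be optimal. For $t\ge2$, preparing a sketch takes $O(m^3\log(2m/\rho))$ operations per point.

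| Distortion | Optimal bits per point | Operations per pair |
|---|---|---|
| $D>\sqrt2$ | $1$ | $1$ |
| $1.1469\ldots<D<\sqrt2$ | $m$ | $m^{3/2}$ |
| $D_t<D<D_{t-1}$ | $m^{2-2/t}$ | $m^{3-3/t}$ |

*Table 1: Orders of growth for fixed $D$ and small fixed $\rho$. The exact formula costs $O(m^3)$ per pair.*

**Long summaries.** Suppose that each Gaussian is separately turned into a table of any size, and that the decoder adaptively reads $b$ bits from the two tables. Two players can simulate this with $b+1$ bits. For $D<\sqrt2$ and small $\rho$, Theorem 3.4 therefore forces $b=\Omega(\sqrt m)$.

**The neighborhood mechanism.** Proposition 4.2 of [JMW20] discards pairs at Euclidean distance greater than $\varepsilon$. It discards none of our hard pairs. If $\lambda\ge\rho_0^{-2}$, one may take $\rho=\varepsilon$ in Theorem 3.4. The lower bound then applies to approximate membership in a GT neighborhood, the test on which the iterative algorithm is built.

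## 5 Examples

**Two segments.** For rank-one covariances, $d_{\rm cov}(vv^T,v'v'^T)=\min\|v\mp v'\|$. This metric already has Euclidean distortion $\sqrt2$ [BDM+25, Table 1]. Yet applying Lemma A.1 to $v$ and $-v$ gives constant-size sketches for every $D>1$.

**Two flat neighborhoods.** Let $A,B$ be orthogonal projections of equal rank with principal angles $\theta_j$. Then $A_s=A/(1+s)$, and Theorem 3.3 holds with $\mu=\sum_j(\delta_{\cos\theta_j}+\delta_{-\cos\theta_j})$. Our hard instances are of this kind.

**The first jump.** Compare one right angle and $r-1$ zero angles with $r$ equal angles satisfying $\sin^2\theta=1/r$. Both have $\sum\sin^2\theta_j=1$. The sum $\sum(1-\cos\theta_j)$ equals $1$ in the first case and tends to $1/2$ in the second. This is the source of $D_1^2=2$.

## 6 Discussion

The size of a GT sketch is governed by the relative approximation of $1-|y|$ by polynomials, and flat neighborhoods are as hard as arbitrary ones. We have not determined the exponent at the thresholds $D=D_t$, the necessary logarithmic factors, or the exact interactive complexity. Our lower bounds do not cover summaries chosen after inspecting the whole dataset. The constants depend on $D$, and we have not tested the sketch experimentally.

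---

# Supplementary Material

## A Sketch details and algorithm

This section derives the upper bound of Theorem 3.2 from Theorem 3.3. We write $d=d_{\rm cov}(A,B)$ and $\Delta_s=A_s-B_s$.

### A.1 The Euclidean term and the case $t=1$

**Lemma A.1.** *For $\eta>0$, points $z$ of a separable Hilbert space have random summaries of $O_{\eta,D}(1)$ bits from which $\min(\|z-z'\|^2,D^2\rho^2)$ can be estimated within $\eta\rho^2$ with probability at least $0.9$.*

*Proof.* We use random Fourier features [RR07]. Let $g$ be an isonormal Gaussian process and let $\phi$ be uniform on $[0,2\pi]$. Then
$$\mathbb E\big[2\cos(g(z)/\rho+\phi)\cos(g(z')/\rho+\phi)\big]=e^{-\|z-z'\|^2/2\rho^2}.$$
Constantly many independent features, rounded to constant precision, estimate the right side to any fixed accuracy. Clip the estimate to $[e^{-D^2/2},1]$ and take its logarithm. ∎

Since $1-|y|\le1-y^2\le2(1-|y|)$, Theorem 3.3 gives
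$$d^2\le M_1=\int_0^\infty\|\Delta_s\|_F^2\,ds\le2d^2.\tag{3}$$
Thus $\mathcal N(x,A)\mapsto(x,(A_s)_{s>0})$ maps into a Hilbert space and multiplies distances by factors in $[1,\sqrt2]$. Lemma A.1 now settles $t=1$.

### A.2 Estimating traces of words

Let $t\ge2$ and $w=\lceil m^{1-1/t}\rceil$. Call a cyclic word $N_1\cdots N_\ell$ *admissible* if:

- $\ell\le2t$, and each letter is $\Delta_s$ or a power $A_s^j$ with $1\le j\le2t$;
- at least two letters are $\Delta_s$;
- no two powers of $A_s$ are cyclically adjacent.

All letters have operator norm at most $1$. Hence the trace of an admissible word has absolute value at most $\|\Delta_s\|_F^2$.

Substitute $B_s=A_s-\Delta_s$ in the integrand of $M_k$. The terms of degree $0$ and $1$ in $\Delta_s$ cancel under the trace. After merging adjacent powers, we obtain
$$Q=\int_0^\infty\Gamma(s)\,ds,$$
where $\Gamma(s)$ is a linear combination of traces of admissible words, with coefficients depending only on $t$.

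**Lemma A.2.** *Let $G_1,\dots,G_\ell$ be independent $m\times w$ matrices of independent uniform signs, and put $G_{\ell+1}=G_1$. For an admissible word, the variable*
$$Z=w^{-\ell}\operatorname{tr}\prod_{i=1}^\ell G_i^TN_iG_{i+1}$$
*satisfies $\mathbb EZ=\operatorname{tr}(N_1\cdots N_\ell)$ and $\mathbb EZ^2\le C_t\|\Delta_s\|_F^4$.*

*Proof.* Put $E_i=w^{-1}G_iG_i^T-I$. These matrices are independent and centered, and for every matrix $N$,
$$\mathbb E\langle E_i,N\rangle^2=\frac1w\sum_{a<a'}(N_{aa'}+N_{a'a})^2\le\frac2w\|N\|_F^2.$$
Expand $Z=\operatorname{tr}\prod_i(I+E_i)N_i$. The terms are orthogonal in $L^2$, and the constant term is the trace of the word.

Any other term has the form $\operatorname{tr}(E_{i_1}Y_1\cdots E_{i_j}Y_j)$, where $Y_1,\dots,Y_j$ are the products along $j$ arcs partitioning the word. It is the pairing of $E_{i_1}\otimes\cdots\otimes E_{i_j}$ with a rearrangement of $Y_1\otimes\cdots\otimes Y_j$. By independence, its second moment is at most
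$$(2/w)^j\prod_{l=1}^j\|Y_l\|_F^2.$$
We always have $\|Y_l\|_F^2\le m$. If two different arcs contain $\Delta_s$, the bound is at most $(2/w)^jm^{j-2}\|\Delta_s\|_F^4$. This suffices because $w^j\ge m^{j-j/t}\ge m^{j-2}$.

Otherwise one arc contains every $\Delta_s$, and its product has Frobenius norm at most $\|\Delta_s\|_F^2$. At most one letter lies outside that arc, so $j\le2$. The bound is then at most $(2/w)^jm^{j-1}\|\Delta_s\|_F^4$, which suffices because $w^2\ge m$. ∎

### A.3 The algorithm (upper bound in Theorem 3.2)

Let $t\ge2$, $D>D_t$ and $\rho\le1$. Fix a small $\eta=\eta(D)$ and put
$$s_-=\eta\rho^2/m,\qquad s_+=1/(\eta\rho^2),\qquad T=\log(s_+/s_-).$$

**Algorithm 1.**

1. Store the summary of $x$ from Lemma A.1.
2. Perform $\lceil C'T/\eta^2\rceil$ independent rounds, where $C'=C'(t)$ is large. In each round, use shared randomness to draw $s$ with density $1/(Ts)$ on $[s_-,s_+]$, and sign matrices $G_1,\dots,G_{2t}$. Store the rounded matrices $G_i^TA_s^jG_{i'}$ for $1\le i,i',j\le2t$.
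3. To decode, form in each round the estimator $\widehat\Gamma(s)$ supplied by Lemma A.2. The factors involving $\Delta_s$ are differences of stored matrices. Let $Y$ be the average of $Ts\widehat\Gamma(s)$ plus the estimate from step 1. Accept if $Y\le\frac12(D_t^2+D^2)\rho^2$.

We bound the three sources of error. Here $C$ denotes constants depending only on $t$.

*Truncation.* Since $\operatorname{tr}A,\operatorname{tr}B\le1$, we have $\|\Delta_s\|_F^2\le\min(m,2/s^2)$. Restricting the integral of $\Gamma$ to $[s_-,s_+]$ therefore changes it by at most $C\eta\rho^2$.

*Sampling.* Let $(a_i,e_i)$ and $(b_j,f_j)$ be orthonormal eigensystems of $A$ and $B$. Then
$$\|\Delta_s\|_F^2=\sum_{i,j}\langle e_i,f_j\rangle^2\frac{s^2(a_i-b_j)^2}{(a_i+s)^2(b_j+s)^2}.$$
On $[s,2s]$, each term stays at least a quarter of its value at $s$. So (3) gives $s\|\Delta_s\|_F^2\le8d^2$. By Lemma A.2 and (3),
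$$\mathbb E\big(Ts\widehat\Gamma(s)\big)^2\le CT\int_0^\infty s\|\Delta_s\|_F^4\,ds\le16\,CTd^4.$$
By Chebyshev's inequality, the average is within $\eta d^2$ of the truncated integral with probability at least $0.9$.

*Rounding.* The stored entries have absolute value at most $m$. The average is a polynomial of degree at most $2t$ in these entries, and its coefficients have total absolute value at most $CTs_+$. Hence $O_D(\log(2m/\rho))$ bits per entry keep the rounding error below $\eta\rho^2$.

With probability at least $0.8$, we thus have
$$\big|Y-Q-\min(\|x-x'\|^2,D^2\rho^2)\big|\le C\eta(d^2+\rho^2).$$
By (2), distance at most $\rho$ then gives $Y\le(D_t^2+2C\eta)\rho^2$. Distance at least $D\rho$ gives $Y\ge((1-C\eta)D^2-C\eta)\rho^2$. For small $\eta$ the answer is correct. The sketch has $O_D(w^2\log^2(2m/\rho))$ bits. ∎

## B Additional results and proofs

### B.1 The angle distribution (proof of Theorem 3.3)

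The measure and its moment formula are instances of the representations studied in [Fre23, Hei25, BHT25, LHC25]. We give a direct proof.

First let $A,B$ be positive definite, and put
$$H=\begin{pmatrix}A&0\\0&B\end{pmatrix},\qquad J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad \phi(v)=\operatorname{tr}\big(H^{1/2}(J-v)H^{1/2}\big)_+.$$
The function $\phi$ is convex, since $\operatorname{tr}M_+=\max_{0\preceq P\preceq I}\operatorname{tr}PM$. It vanishes for $v\ge1$ and equals $-v\operatorname{tr}H$ for $v\le-1$. Hence
$$\phi(v)=\int(y-v)_+\,d\mu(y)$$
for a positive measure $\mu$ on $[-1,1]$ with mass $\operatorname{tr}H$ and first moment zero. Consequently $\int|y|\,d\mu=2\phi(0)=2\|A^{1/2}B^{1/2}\|_1$. This proves the first identity.

Let $n_+$ count positive eigenvalues. Sylvester's law of inertia gives
$$\phi(v)=\int_0^\infty n_+\big(H^{1/2}(J-v)H^{1/2}-s\big)\,ds=\int_0^\infty n_+(J-sH^{-1}-v)\,ds.$$
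For $\zeta>1$, integrate both formulas for $\phi$ against $2(\zeta-v)^{-3}$ over $v<1$. By Tonelli's theorem,
$$\int\frac{d\mu(y)}{\zeta-y}=\int_0^\infty\operatorname{tr}(\zeta+sH^{-1}-J)^{-2}\,ds.\tag{4}$$
The integrand on the right is $-\partial_\zeta^2\log\det(\zeta+sH^{-1}-J)$. Expand the logarithm in $J$. Odd powers have trace zero, so the integrand equals
$$\operatorname{tr}(\zeta+sH^{-1})^{-2}+\partial_\zeta^2\sum_{k\ge1}\frac1{2k}\operatorname{tr}\big(J(\zeta+sH^{-1})^{-1}\big)^{2k}.$$
The $k$th trace is holomorphic for $\operatorname{Re}\zeta>1$ and bounded by $2m(\operatorname{Re}\zeta+s/\|H\|)^{-2k}$. We may therefore interchange sum, integral and derivative. After the substitution $s\mapsto\zeta s$, its integral is $2\zeta^{1-2k}I_k$, where $I_k=\int_0^\infty\operatorname{tr}(A_sB_s)^k\,ds$. Thus (4) equals
$$\zeta^{-1}\operatorname{tr}H+\sum_{k\ge1}2(2k-1)I_k\,\zeta^{-1-2k}.$$
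Comparing coefficients gives $\int y^{2k}\,d\mu=2(2k-1)I_k$. Since $(2k-1)\int_0^\infty\operatorname{tr}A_s^{2k}\,ds=\operatorname{tr}A$, the second identity follows.

For singular matrices, apply this to $A+\delta I$ and $B+\delta I$, and take a weakly convergent subsequence of the measures as $\delta\to0$. The metric $d_{\rm cov}$ is continuous, and so is $M_k$ by dominated convergence. ∎

### B.2 Short messages see few moments

Let $\mathbb U$ be the group of $n\times n$ unitary matrices, with Haar probability measure. Fix $\omega\ge1$. Let $\kappa$ be the probability density on $\mathbb U$ proportional to
$$\exp\!\Big(\frac{\omega n}2\operatorname{tr}(V+V^{-1})\Big),\quad\text{equivalently to}\quad\exp\!\Big(-\frac{\omega n}2\|V-I\|_F^2\Big).$$
For bounded measurable $f$, define
$$Kf(U)=\int f(VU)\kappa(V)\,dV=\int f(V)\kappa(VU^{-1})\,dV.$$
The first expression for $\kappa$ extends $Kf$ holomorphically to $GL_n(\mathbb C)$. Since $\kappa$ is invariant under conjugation, $K$ commutes with left translations.

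For skew-Hermitian $\xi$, put $\partial_\xi F(U)=\frac d{d\tau}F(e^{\tau\xi}U)|_{\tau=0}$, and extend this complex-linearly to all $\xi$. For holomorphic $F$ the same formula holds for every $\xi$. Let $\nabla F$ collect the derivatives along all matrix units $E_{aa'}$, and let $|\cdot|$ be the Euclidean norm of a tensor.

**Lemma B.1.** *For each $\delta\in(0,1)$ there is $\omega$, independent of $n$, such that $V\sim\kappa$ satisfies $\|V-I\|_F\le2\delta\sqrt n$ with probability at least $1-e^{-n^2}$.*

*Proof.* The group lies in a ball of radius $\sqrt n$ in $\mathbb R^{2n^2}$, so it has a $\delta\sqrt n$-net of at most $(3/\delta)^{2n^2}$ of its points. By invariance, the ball of radius $\delta\sqrt n$ around $I$ has Haar measure at least $(\delta/3)^{2n^2}$. The failure probability is therefore at most
$$e^{-2\omega\delta^2n^2}\,e^{\omega\delta^2n^2/2}\,(3/\delta)^{2n^2}.$$
This is at most $e^{-n^2}$ for large $\omega$. ∎

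**Lemma B.2.** *There is an absolute constant $C_0$ such that, for measurable $f:\mathbb U\to\{0,1\}$ and $q\ge2$,*
$$|\nabla^tK^tf|\le(C_0q\omega n)^{t/2}(K^tf)^{1-1/q}\quad\text{on }\mathbb U.$$

*Proof.* For skew-Hermitian $\xi$, invariance of Haar measure gives
$$\partial_\xi KF(U)=\mathbb E[F(VU)S_\xi],\qquad S_\xi=-\omega n\operatorname{Re}\operatorname{tr}(V\xi),\quad V\sim\kappa.$$
Since $\|e^{-\xi}-I+\xi\|_1\le\|\xi\|_F^2/2$,
$$1=\int\kappa(Ve^{-\xi})\,dV\ge\mathbb E\exp\big(S_\xi-\omega n\|\xi\|_F^2/2\big).$$
This holds for all real multiples of $\xi$, so $S_\xi$ is sub-Gaussian and $\|S_\xi\|_{L^q}^2\le C_0q\omega n\|\xi\|_F^2$. After enlarging $C_0$, the same bound holds for the complex-linear extension of $S$.

Let $F=(F_i)$ be vector-valued, let $\sum_i\|\xi_i\|_F^2=1$, and put $q'=q/(q-1)$. The inequalities of Hölder and Minkowski give
$$\Big|\sum_i\partial_{\xi_i}KF_i\Big|\le(K|F|^{q'})^{1/q'}\Big\|\sum_i|S_{\xi_i}|^2\Big\|_{L^{q/2}}^{1/2}\le(C_0q\omega n)^{1/2}(K|F|^{q'})^{1/q'}.$$
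The supremum of the left side over $(\xi_i)$ is $|\nabla KF|$. Now iterate, using $\nabla^tK^tf=\nabla K(\nabla^{t-1}K^{t-1}f)$. ∎

**The inputs.** For $v\in(0,1)$, let $z(v)=e^{i\psi}$, where $\psi\in(0,\pi)$ and $\sin^2(\psi/2)=v$. Thus $z+z^{-1}=2-4v$. Let $n=2rL$. For $u\in(0,1)^r$, let $W(u)$ be the diagonal matrix that lists $z(u_j)$ and $z(u_j)^{-1}$, each $L$ times, for $j=1,\dots,r$. The two players receive
$$VU\qquad\text{and}\qquad V'RW(u)R^*U.\tag{5}$$
Here $U,R$ are Haar distributed, each of $V,V'$ is a product of $t$ samples from $\kappa$, and all samples are independent.

Call a piecewise smooth path in $(0,1)^r$ *balanced* if $\sum_ju_j^k$ is constant along it for $1\le k\le t-1$.

**Theorem B.3.** *Let $t\ge2$, and let $\varphi(u)$ be the acceptance probability on (5) of a protocol with $b\ge2$ bits. Put $\Lambda=b^{t/2}$ if it is one-way and $\Lambda=b^t$ if it is interactive. If a balanced path joins $u^0$ to $u^1$, then*
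$$|\varphi(u^1)-\varphi(u^0)|\le C\Lambda\,n^{1-t},$$
*where $C$ depends only on $t$, $\omega$ and the path.*

*Proof.* **Step 1: a bound on cyclic derivatives.** Fix the randomness of the protocol. Its acceptance indicator is $\sum_if_i(U)g_i(U')$, a sum of at most $2^b$ indicators of disjoint rectangles. In the one-way case we may also assume $\sum_if_i\le1$. Put $F_i=K^tf_i$, $G_i=K^tg_i$ and
$$\Phi(W)=\sum_i\int F_i(U)G_i(WU)\,dU.$$
This is holomorphic on $GL_n(\mathbb C)$.

Let $a=(a_1,\dots,a_{2t})$ have distinct entries, and put $a_{2t+1}=a_1$. Define
$$\xi=\sum_{j\text{ odd}}\tau_jE_{a_ja_{j+1}},\qquad \xi'=\sum_{j\text{ even}}\tau_jE_{a_ja_{j+1}},$$
$$\mathcal C_a\Phi(W)=\partial_{\tau_1}\cdots\partial_{\tau_{2t}}\Phi\big((I+\xi)W(I+\xi')\big)\Big|_{\tau_1=\dots=\tau_{2t}=0}.$$
Any product of two matrix units from $\xi$ is zero, and likewise for $\xi'$. Hence $\mathcal C_a$ is a composition of $t$ left and $t$ right derivatives.

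For unitary $W$, a left derivative falls on $G_i$. A right derivative falls on $F_i$ with a minus sign, by invariance of Haar measure. These rules hold first in skew-Hermitian directions, and then in all directions by complex linearity. So $\mathcal C_a$ pairs the component $(a_1a_2,a_3a_4,\dots)$ of $\nabla^tG_i$ with the component $(a_2a_3,\dots,a_{2t}a_1)$ of $\nabla^tF_i$. Either component determines $a$. The Cauchy–Schwarz inequality now gives, for $W\in\mathbb U$,
$$\sum_a|\mathcal C_a\Phi(W)|\le\sum_i\int|\nabla^tF_i(U)|\,|\nabla^tG_i(WU)|\,dU.$$

If at most $2^b$ nonnegative numbers $c_i$ have sum at most $1$, then $\sum_ic_i^{1-1/b}\le2$ by Hölder's inequality. In the one-way case, apply Lemma B.2 with $q=b$ to $f_i$ and with $q=2$ to $g_i$, and take $c_i=F_i(U)$. In the interactive case, apply it with $q=b$ to both, and take $c_i=F_i(U)G_i(WU)$. In either case,
$$\sum_a|\mathcal C_a\Phi(W)|\le C\Lambda n^t.\tag{6}$$

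Let $\Psi(W)$ be the average of $\Phi(RWR^*)$ over $R$ and over the randomness of the protocol. Then $\varphi(u)=\Psi(W(u))$. Replacing $\Phi(W)$ by $\Phi(RWR^*)$ amounts to replacing $f_i,g_i$ by $f_i(R\,\cdot),g_i(R\,\cdot)$. The averaged functions are uniformly bounded on compact sets, so $\Psi$ is holomorphic and satisfies (6). It is invariant under unitary conjugation. A holomorphic function on $GL_n(\mathbb C)$ is determined by its values on $\mathbb U$, so $\Psi$ is invariant under all conjugations.

**Step 2: cyclic derivatives are divided differences.** Take any $t$ coordinates of $u$ with distinct values, say $u_1,\dots,u_t$, and let $W=W(u)$. Choose $a_{2j-1}$ among the $L$ positions assigned to $z(u_j)$, and $a_{2j}$ among those assigned to $z(u_j)^{-1}$. There are $L^{2t}$ choices.

The matrix $(I+\xi)W(I+\xi')$ differs from $W$ only in the block indexed by $a$. Since $(I+\xi)^{-1}=I-\xi$ has determinant $1$, the characteristic polynomial of this block is the determinant of the same block of $z(I-\xi)-W(I+\xi')$. That block is cyclic bidiagonal, so its determinant is
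$$\prod_{j=1}^t\big(z^2-(2-4u_j)z+1\big)-\sigma\tau z^t,\qquad \tau=\tau_1\cdots\tau_{2t},\quad\sigma=\prod_{j=1}^tz(u_j)^{-1}.$$
In the variable $v$ given by $z+z^{-1}=2-4v$, its roots solve $(-4)^t\prod_j(v-u_j)=\sigma\tau$. For small $\tau$, the block therefore has the simple eigenvalues $z(v_j)^{\pm1}$, where $z(\cdot)$ is continued analytically and
$$v_j=u_j+\frac{\sigma\tau}{(-4)^t\prod_{l\le t,\,l\ne j}(u_j-u_l)}+O(\tau^2).$$

By conjugation invariance, we may evaluate $\Psi$ on the diagonal matrix with these eigenvalues. By permutation invariance, the derivative of $\Psi$ with respect to one of the $L$ pairs belonging to $u_j$ is $L^{-1}\partial_j\varphi(u)$. Consequently
$$|\mathcal C_a\Psi(W)|=\frac{|\Theta|}{4^tL},\qquad\text{where}\quad\Theta=\sum_{j=1}^t\frac{\partial_j\varphi(u)}{\prod_{l\le t,\,l\ne j}(u_j-u_l)}.$$
Sum over the $L^{2t}$ choices of $a$. By (6) and $L=n/2r$,
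$$|\Theta|\le C\Lambda n^{1-t}.\tag{7}$$

**Step 3: integration along the path.** The function $\varphi$ is symmetric, so $u_j=u_l$ implies $\partial_j\varphi(u)=\partial_l\varphi(u)$. Interpolate the data $u_j\mapsto\partial_j\varphi(u)$ at $t-1$ distinct values, or at all values if there are fewer. This gives a polynomial $p$ of degree at most $t-2$.

At any other value, the interpolation error is a divided difference $\Theta$ times $t-1$ factors of absolute value at most $1$. By (7),
$$|\partial_j\varphi(u)-p(u_j)|\le C\Lambda n^{1-t}\quad\text{for every }j.$$
Along a balanced path, $\sum_jp(u_j)\dot u_j=0$. Hence $|\dot\varphi|\le C\Lambda n^{1-t}\sum_j|\dot u_j|$, and integration finishes the proof. ∎

### B.3 A balanced path with a large gap

Put $h(v)=1-\sqrt{1-v}$. For a tuple $u$, write $h(u)=\sum_jh(u_j)$.

**Lemma B.4.** *If $t\ge2$ and $1<D<D_{t-1}$, then for some $r$ there is a balanced path from $u^0$ to $u^1$ in $(0,1)^r$ with $h(u^1)>D^2h(u^0)$.*

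*Proof.* Substitute $v=1-y^2$ in Definition 2. No polynomial $p$ of degree at most $t-1$ with $p(0)=0$ satisfies $h\le p\le D^2h$ on $[0,1]$. The constraints at $t-1$ distinct points of $(0,1)$ define a compact set of such polynomials. By continuity and compactness, the constraints are already inconsistent on a finite set of rationals $v\in(0,1)$.

Farkas' lemma gives weights $\alpha_v,\alpha'_v\ge0$ on this set with
$$\sum_v(\alpha'_v-\alpha_v)v^k=0\quad(1\le k\le t-1),\qquad\sum_v\alpha'_vh(v)>D^2\sum_v\alpha_vh(v).$$
The equations and sign conditions define a rational cone, so we may take the weights to be integers. Form tuples $y,y'$ with these multiplicities, and pad them with zeros to equal length. Then apply $v\mapsto\delta+(1-2\delta)v$ to all entries, with $\delta$ small. The resulting tuples have entries in $(0,1)$ and satisfy
$$\pi(y)=\pi(y'),\qquad h(y')>D^2h(y),$$
where $\pi$ denotes the vector of the first $t-1$ power sums.

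Choose $e\in(0,1)^{t-1}$ with distinct entries. The Jacobian of $\pi$ at $e$ is a nonzero multiple of a Vandermonde determinant, so $\pi$ is locally invertible there. Let $y(\tau)$ be the segment from $y$ to $y'$. For large $N$, the equation
$$N\pi(e(\tau))=N\pi(e)+\pi(y)-\pi(y(\tau))$$
has a smooth solution near $e$ with $e(0)=e(1)=e$. Thus, with $N$ copies of $e$ appended, a balanced path turns $y$ into $y'$ and restores the appended entries.

Now start with $M$ copies of $y$ and $N$ copies of $e$, and convert the copies of $y$ one at a time. The endpoints have $h$-values $Mh(y)+Nh(e)$ and $Mh(y')+Nh(e)$. For large $M$ their ratio exceeds $D^2$. ∎

### B.4 Hard datasets (proof of Theorem 3.4)

**From unitaries to subspaces.** For $U\in\mathbb U$, regard $\iota_U:v\mapsto(v,Uv)/\sqrt2$ as a real isometry $\mathbb R^{2n}\to\mathbb R^{4n}$. Let $P_U$ be the orthogonal projection onto its image. Suppose that $U^*U'$ has eigenvalues $e^{i\psi_a}$. The map $\iota_U^T\iota_{U'}=(I+U^*U')/2$ has singular values $|\cos(\psi_a/2)|$, each counted twice over $\mathbb R$. Hence
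$$d_{\rm cov}^2(P_U,P_{U'})=4\sum_{a=1}^n\big(1-|\cos(\psi_a/2)|\big)\le\|U-U'\|_F^2.\tag{8}$$
In particular, for $U'=RW(u)R^*U$ the squared distance is $4nh(u)/r$.

Take the path of Lemma B.4 and put $d_i=\sqrt{4h(u^i)/r}$, so that $d_1>Dd_0>0$. Choose $\delta\in(0,1)$ with
$$d_1-4t\delta>D(d_0+5t\delta),$$
and take $\omega$ from Lemma B.1. These choices depend only on $t$ and $D$. Only finitely many $t$ are possible for a given $D$, by Proposition 3.1.

Let $P,P'$ be the projections associated with the two inputs in (5). Except with probability $2te^{-n^2}$, both $V$ and $V'$ are within $2t\delta\sqrt n$ of $I$. By (8) and the triangle inequality, we then have
$$\frac{d_{\rm cov}(P,P')}{\sqrt n}\le d_0+4t\delta\ \text{ if }u=u^0,\qquad\frac{d_{\rm cov}(P,P')}{\sqrt n}\ge d_1-4t\delta\ \text{ if }u=u^1.\tag{9}$$

**From subspaces to datasets.** Let $n$ be the largest multiple of $2r$ with $4n+1\le m$, and work in $\mathbb R^{4n}\times\mathbb R\subset\mathbb R^m$. Let $(v_i)$ and $(v_i')$ be the orthonormal bases of the ranges of $P$ and $P'$ given by the two isometries. For $0<\theta\le1$ and $0<\gamma<\varepsilon/2$, put $x=(0,\gamma)$, $x'=(0,-\gamma)$ and
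$$X_1=\{x\}\cup\big\{x+\varepsilon(\pm\theta v_i,\sqrt{1-\theta^2}):i\le2n\big\},$$
$$X_2=\{x'\}\cup\big\{x'+\varepsilon(\pm\theta v_i',-\sqrt{1-\theta^2}):i\le2n\big\}.$$
Each player can build their own set, which has $4n+1$ points.

In $X_1\cup X_2$, the closed $\varepsilon$-ball around $x$ is $X_1\cup\{x'\}$, and the one around $x'$ is $X_2\cup\{x\}$. Using the sign symmetry and $\lambda\varepsilon^2=1$, we get
$$\lambda\Sigma(x)=\frac{\theta^2}{2n+1}P\oplus\varsigma,\qquad\lambda\Sigma(x')=\frac{\theta^2}{2n+1}P'\oplus\varsigma.$$
The scalar $\varsigma$ is the same in both and does not depend on the inputs. So each covariance depends on one player's set only, and the squared GT distance is
$$4\gamma^2+\frac{\theta^2}{2n+1}\,d_{\rm cov}^2(P,P').$$

**Conclusion.** Let $\rho_0=\min(1,d_0/2)$. For $\rho\le\rho_0$, define $\theta\le1$ by
$$\theta\sqrt{\frac n{2n+1}}\,(d_0+5t\delta)=\rho.$$
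For sufficiently small $\gamma$, the first case of (9) gives GT distance at most $\rho$, and the second gives GT distance greater than $D\rho$.

A successful protocol for these datasets therefore yields a protocol for (5) with
$$\varphi(u^0)-\varphi(u^1)\ge\tfrac13-4te^{-n^2}\ge\tfrac14$$
when $m$ is large. Theorem B.3 gives $\Lambda\ge c\,n^{t-1}$. Since $n\ge m/8$ for large $m$, we obtain $b\ge c'm^{2-2/t}$ one-way and $b\ge c'm^{1-1/t}$ interactively. ∎

### B.5 The thresholds (proof of Proposition 3.1)

We use three classical facts.

- *Alternation* [Che66]. An element of a $t$-dimensional Haar space on an interval is a best uniform approximation to a continuous function if and only if the error attains its norm with alternating signs at $t+1$ points.
- *Jackson's theorem* [Che66]. A $C^2$ function on $[-1,1]$ has polynomial approximants of degree $k$ with error $O(k^{-2})$.
- *Bernstein's theorem* [Ber14, VC85]. The best error $\mathcal E_{2t}$ in approximating $|y|$ on $[-1,1]$ in degree $2t$ satisfies $2t\,\mathcal E_{2t}\to\beta$.

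Approximants to even functions may be taken even.

Let $e_t$ be the best uniform error in approximating $1$ on $[0,1]$ from the Haar space spanned by $(1+y)y^{2k}$, $0\le k<t$. Dividing (1) by $1-y$ and rescaling shows that
$$D_t^2=\frac{1+e_t}{1-e_t}.$$

*The first two values.* The function $1+y$ ranges from $1$ to $2$, so $D_1^2=2$. The function $(1+y)(1-y^2/2)$ has its minimum $1$ at both endpoints, and its maximum $(17+7\sqrt7)/27$ at $y=(\sqrt7-1)/3$. A multiple of it is optimal by alternation, which gives $D_2$.

*Strict decrease.* Clearly $e_t>0$. If $e_t=e_{t+1}$, the optimal error for $t$ alternates at $t+2$ points, so it has $t+1$ zeros in $(0,1)$. Multiplying it by $1-y$ gives a nonzero combination of $1,y,y^2,y^4,\dots,y^{2t}$ with $t+2$ positive zeros. There are only $t+2$ monomials, so this contradicts Descartes' rule of signs.

*Asymptotics.* Multiplying the error by $1-y$ also shows $e_t\ge\mathcal E_{2t}$. For the reverse bound, fix $\ell\ge2$ and put $\chi=(1-y^2)^\ell$. Then
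$$\frac{\chi}{1-|y|}\le1+|y|e^{-(\ell-1)y^2}\le1+\ell^{-1/2}.$$
Write
$$1-|y|=\chi\,(1-|y|)+(1-y^2)g,\qquad g=\frac{1-\chi}{1+|y|}.$$
The function $g$ is $C^2$, because $y^2$ divides $1-\chi$. Approximate $|y|$ in the first term in degree $2t-2\ell$, and approximate $g$ in degree $2t-2$. This gives
$$e_t\le(1+\ell^{-1/2})\,\mathcal E_{2t-2\ell}+O_\ell(t^{-2}).$$
Letting $t\to\infty$ and then $\ell\to\infty$ yields $2t\,e_t\to\beta$. Finally, $D_t=1+e_t+O(e_t^2)$. ∎
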